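\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tH}{\mathsf{H}}
\newcommand{\tT}{\mathsf{T}}
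\newcommand{\Xn}{\bm X^\natural}
\newcommand{\Yn}{\bm Y^\natural}
\newcommand{\Zn}{\bm Z^\natural}
\newcommand{\Om}{\bm\Omega}
\newcommand{\fro}[1]{\|#1\|_{\mathsf F}}
\newcommand{\inn}[1]{\|#1\|_{\mathrm{in}}}
\newcommand{\two}[1]{\|#1\|_2}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}

\title{Blind Super-resolution of Point Sources in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a linearly convergent thresholding method for blind super-resolution whose cost does not grow with the number $r$ of point sources. If the point spread functions lie in a random subspace of dimension $s$, then $n\gtrsim sr\log^7 n$ samples and $\cO(sn\log^4(n/\varepsilon))$ arithmetic operations give accuracy $\varepsilon$, whereas a single step of fast iterative hard thresholding costs about $sr^2n$. This holds on the central $90\%$ of the columns of the target matrix for arbitrary sources, and on all columns for separated sources, with no dependence on a condition number. The method is stable under noise and corrects a nearly optimal number of adversarial outliers.
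\end{abstract}

\section{Introduction}

In blind super-resolution one observes
\[
\bm y[j]=\sum_{k=1}^r d_k e^{-2\pi\imath\tau_k j}\bm g_k[j],\qquad j=0,\dots,n-1,
\]
where the distinct locations $\tau_k\in[0,1)$, the amplitudes $d_k$ and the point spread functions $\bm g_k$ are all unknown. In the usual subspace model, $\bm g_k=\bm B\bm h_k$ for a known $\bm B\in\C^{n\times s}$ with rows $\bm b_j^\tH$. The data then depend linearly on the matrix $\Xn\in\C^{s\times n}$ with columns
\begin{equation}\label{eq:model}
\bm x^\natural_j=\sum_{k=1}^r d_k\bm h_k z_k^j,\qquad z_k=e^{-2\pi\imath\tau_k}.
\end{equation}
Indeed $\bm y=\cA(\Xn)$, where $\cA(\bm X)[j]=\bm b_j^\tH\bm x_j$. We study the recovery of $\Xn$ from the more general data
\begin{equation}\label{eq:data}
\bm y=\cA(\Xn)+\bm e+\bm o,
\end{equation}
where $\two{\bm e}\le\sigma$ and $\bm o$ has a few nonzero entries of arbitrary size.

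The vectorized Hankel lift $\cH(\bm X)$ is the block matrix whose $(a,b)$ block is $\bm x_{a+b}$, and $\cH(\Xn)$ has rank at most $r$ \cite{CGMW}. Zhu, Chen and Gao used this structure in their fast iterative hard thresholding method, FIHT-VHL. Their main theorem \cite[Theorem 3.1]{ZCG} asserts convergence at rate $1/2$ from exact data when
\begin{equation}\label{eq:old}
n\ge C\kappa^2\mu_0^2\mu_1s^2r^2\log^2(sn).
\end{equation}
Here $\mu_0$ bounds the squared entries of $\bm B$, while $\kappa$ and $\mu_1$ are the condition number and the incoherence of $\cH(\Xn)$. One step costs $\cO(sr^2n+r^3+srn\log n)$ operations. For fixed $s$ and $r$ nearly proportional to $n$, this is nearly cubic in the size of the input.

We remove $r$ from the running time. Our method uses
\[
\cO\big(sn\log^2(n/\varepsilon)+n\log n\log^3(n/\varepsilon)\big)
\]
operations in total, which is the size of $\bm B$ up to logarithmic factors. It also corrects on the order of $n/(\mu_0sr\log^3n)$ adversarial outliers, which is optimal up to the logarithmic factor. Both statements hold as soon as $n\ge C\mu_0sr\log^7n$, for all $\Xn$ simultaneously. The first and last few columns of $\Xn$ carry an extra error factor. It is polynomial in $n$ for separated sources, and we show that it cannot be polynomial in general.

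The main device is a smooth taper on the rows and columns of the lift, which has two effects. First, the error left by singular value thresholding becomes nearly sparse on the Fourier grid, however close the sources are, so a sparse solver can remove it. Second, the lifted matrix becomes nearly banded in the Fourier basis, so it can be thresholded without computing any singular vector.

\textbf{Related works:}
Among convex methods, atomic norm minimization \cite{YTW} needs on the order of $\mu_0sr\log^3(sn)$ samples for separated sources with random $\bm h_k$. Nuclear norm minimization of the lift \cite{CGMW} needs $\mu_0\mu_1sr\log^4(sn)$. These bounds have fewer logarithms than ours, but they restrict the signal and require semidefinite programming. The closest nonconvex results, besides \cite{ZCG}, concern projected gradient descent \cite{MC} and scaled gradient descent \cite{LCZ}. Their sample sizes also scale as $\kappa^2s^2r^2\log^2(sn)$. All three nonconvex methods store a factor with about $srn$ entries. FIHT itself was introduced for Hankel completion in \cite{CWW}. For Gaussian measurements of a spectrally sparse signal, Wu, Cai, Xu and Yang recently obtained sample size $\cO(\kappa^2r\log r\log^2n)$ \cite{WCXY1} and quadratic convergence \cite{WCXY2}, with a term $r^2n$ in the cost of each step. Fast low rank approximation of Hankel matrices is studied in \cite{KMS}. Interpolation of Fourier-sparse signals without a frequency gap, from samples of the signal itself, is studied in \cite{CKPS,CCSW,Zhang}.

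Several of our ingredients are borrowed. Windows made by convolving boxes go back to Ingham \cite{Ingham}, and windows of this kind are used for gap-free signals in \cite{CKPS}. Hankel matrices with row and column weights appear in \cite{ACI}. Our sparse solver is block iterative hard thresholding \cite{BD,BCDH} with the residual trimming of \cite{BJK}. Passing to Fourier coordinates is standard for structured matrices \cite{GKO}, and selected inversion is classical \cite{ET}. Our boundary step is regularized linear prediction, in the spirit of \cite{HJNO}.

\textbf{Organization:}
Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:main} states its guarantee. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conc} lists some open questions.

\textbf{Notations and preliminaries:}
Indices start at $0$, $\bm x_j$ is column $j$ of $\bm X$, and $C,C',c$ are positive absolute constants. Operations are counted in exact arithmetic. We take $n=2N-1$, so that $\cH(\bm X)$ has $N\times N$ blocks. For even $n$ one uses two windows whose lengths differ by one, which only changes the notation. Column $j$ of $\cH^*(\bm M)$ is the sum of the blocks of $\bm M$ with $a+b=j$, so $\fro{\cH^*(\bm M)}\le\sqrt n\fro{\bm M}$.

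Let $\zeta=e^{2\pi\imath/n}$. For $\bm V\in\C^{s\times n}$ and $\xi\in\Z_n$, put $\widehat{\bm V}(\xi)=\sum_j\bm v_j\zeta^{-j\xi}\in\C^s$. We call $\bm V$ \emph{$K$-sparse} if at most $K$ of these vectors are nonzero. The operator $\cS_K$ keeps the $K$ of largest norm and sets the others to zero, and $\tail(\bm V)=\fro{\bm V-\cS_K(\bm V)}$. For a polynomial $f$, we write $f_a$ for its coefficients and $\two f$ for their Euclidean norm. Finally, $\cE$ is the span of the sequences $(z_k^j)_{j\in\Z}$, $1\le k\le r$. This space is invariant under shifts.

\section{Tapered Iterative Thresholding via Vectorized Hankel Lift}\label{sec:alg}

The method has one free parameter, a positive integer $m\le n/20$ that sets the width of the boundary. The default is $m=\lfloor n/20\rfloor$. Put
\begin{equation}\label{eq:par}
\Delta=\Big\lfloor\frac{m}{48\log n}\Big\rfloor,\qquad
K=\Big\lceil\frac{50rn\log^2n}{\Delta}\Big\rceil,\qquad
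q=\Big\lfloor\frac{n}{96\mu_0sK}\Big\rfloor .
\end{equation}
Columns $m,\dots,n-1-m$ are called interior, and $\inn{\bm X}$ is the Frobenius norm of the interior columns of $\bm X$.

\emph{The tapered lift.} Define
\[
\beta(z)=\prod_{l=1}^{3\Delta}\frac{1+z+\dots+z^{n_l-1}}{n_l},\qquad n_l=\lceil6\Delta/l\rceil .
\]
Its coefficients are positive and sum to one. Its degree $D$ satisfies $D\le6\Delta(1+\log3\Delta)\le m/8$. The window of length $N$ is
\begin{equation}\label{eq:theta}
\theta(z)=\beta(z)^2(1+z+\dots+z^{N-2D-1}).
\end{equation}
Thus $0<\theta_a\le1$ for $0\le a<N$, and $\theta_a=1$ for $2D\le a\le N-1-2D$. Let $\omega_j=\sum_{a+b=j}\theta_a\theta_b$ and $\Om=\diag(\omega_0,\dots,\omega_{n-1})$. Counting the pairs with $\theta_a=\theta_b=1$ gives the second of the bounds
\begin{equation}\label{eq:omega}
0<\omega_j\le n\ \text{ for all }j,\qquad \omega_j\ge m+1-4D\ge m/2\ \text{ for interior }j .
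\end{equation}
We work with the weighted unknown $\Yn=\Xn\Om$, which satisfies $\cA(\Yn)=\Om\cA(\Xn)$. For $\bm Y=\bm X\Om$, the tapered lift $\cL(\bm Y)$ is the matrix with blocks $\theta_a\theta_b\bm x_{a+b}$. By the definition of $\omega_j$,
\begin{equation}\label{eq:lift}
\cH^*\cL(\bm Y)=\bm Y,\qquad\fro{\cL(\bm Y)}\le\fro{\bm Y}.
\end{equation}

\emph{Thresholding.} In place of a truncated SVD we use the rational threshold
\[
\cT_\lambda(\bm M)=\bm M-\lambda^2\bm M(\bm M^\tH\bm M+\lambda^2\bm I)^{-1}
=\bm M(\bm M^\tH\bm M+\lambda^2\bm I)^{-1}\bm M^\tH\bm M .
\]
The operator $\cC_\nu$ sets to zero every column of norm at most $2\nu$. The operator $\cR_q$ sets to zero the $q$ entries of largest modulus of a vector. For $\bm\rho\in\C^n$, the sparse solver returns $\cB(\bm\rho)=\bm R^J$, where $J=\lceil8\log_2n\rceil$ and
\begin{equation}\label{eq:iht}
\bm R^0=\bm0,\qquad\bm R^{i+1}=\cS_K\big(\bm R^i+\cA^*\cR_q(\bm\rho-\cA(\bm R^i))\big).
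\end{equation}

\emph{The boundary step.} Given $\bm Y$ and $\nu>0$, we build $\bm X=\mathrm{Ext}(\bm Y,\nu)$ as follows. Its interior columns are those of $\bm Y\Om^{-1}$. Let $\theta'$ be the window \eqref{eq:theta} with $N-2m$ in place of $N$. Form the matrix $\bm M$ with blocks $\theta'_a\theta'_b\bm x_{2m+a+b}$ and the vector $\bm f$ with blocks $\theta'_a\bm x_{m+a}$, and put
\begin{equation}\label{eq:ext}
\bm c=\arg\min_{\bm c}\ \two{\bm M\bm c-\bm f}^2+\nu^2\two{\bm c}^2,\qquad
\bm x_j=\sum_b\theta'_b\,\bm c[b]\,\bm x_{j+m+b}\quad(0\le j<m).
\end{equation}
Only interior columns occur on the right-hand sides. In \eqref{eq:ext} we may pad $\bm M,\bm f,\theta'$ with zeros and then change $\bm M$ by at most $\nu$ in Frobenius norm. The last $m$ columns are found in the same way after reversing the order of the columns.

\begin{algorithm}[htbp]
\caption{Tapered iterative thresholding}\label{alg}
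\textbf{Input:} $\bm y,\bm B,\mu_0,r,m$, a noise bound $\sigma\ge0$ and a tolerance $\varepsilon\in[0,1)$.
\begin{algorithmic}[1]
\State $\bm Y^1=\cB(\Om\bm y)$
\For{$t=1,2,\dots$}
\State $\nu_t=\frac12n^{-t}\fro{\bm Y^1}+8n\sigma$ and $\widetilde{\bm Y}^t=\cC_{\nu_t}(\bm Y^t)$
\State \textbf{if} $n^{-t}\le\varepsilon$ or $\nu_t\le\varepsilon\fro{\widetilde{\bm Y}^t\Om^{-1}}$ \textbf{then return} $\mathrm{Ext}(\bm Y^t,\nu_t)$
\State $\overline{\bm Y}^t=\cH^*\cT_{n^5\nu_t}\cL(\widetilde{\bm Y}^t)$, computed to Frobenius accuracy $n^{-3}\nu_t$
\State $\bm Y^{t+1}=\overline{\bm Y}^t+\cB\big(\Om\bm y-\cA(\overline{\bm Y}^t)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines these steps. We write $\bm X^t=\mathrm{Ext}(\bm Y^t,\nu_t)$ for every $t$, although only the last of these matrices is computed. If $\nu_1=0$, the algorithm returns $\bm X^1=\bm0$. The lifted matrices are never formed in full.

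\section{Main Result}\label{sec:main}

We keep the assumption of \cite{ZCG} on the subspace and make none on the sources.

\begin{assumption}\label{ass}
The vectors $\bm b_0,\dots,\bm b_{n-1}$ are independent, $\E[\bm b_j\bm b_j^\tH]=\bm I_s$, and $|\bm b_j[\ell]|^2\le\mu_0$ for all $j$ and $\ell$.
\end{assumption}

The error in the boundary columns involves an extrapolation constant. Let $\Gamma$ be the least number, not smaller than $1$, such that
\begin{equation}\label{eq:Gamma}
|u_j|^2\le\Gamma^2\sum_{i\in I}|u_i|^2
\end{equation}
for all $u\in\cE$, all sets $I$ of $N-3m$ consecutive integers, and all $j$ within distance $2m$ of $I$. Neither the algorithm nor the sample size depends on $\Gamma$.

\begin{theorem}\label{thm}
There are absolute constants $C_0,c>0$ with the following property. Suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{eq:sample}
C_0\mu_0sr\log^7n\le m\le n/20 .
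\end{equation}
Then $q\ge cm/(\mu_0sr\log^3n)$. With probability at least $1-\exp(-\log^4n)$, the following statements hold for all $\Xn$ of the form \eqref{eq:model}, all $\bm e$ with $\two{\bm e}\le\sigma$, and all $\bm o$ with at most $q$ nonzero entries.
\begin{enumerate}
\item[(a)] Every iterate of Algorithm~\ref{alg} on the data \eqref{eq:data} satisfies
\begin{equation}\label{eq:main}
\inn{\bm X^t-\Xn}\le\frac{2n}{m}\,\delta,\qquad\fro{\bm X^t-\Xn}\le n^3\Gamma^2\delta
\end{equation}
with $\delta=n^{-t}\fro{\Xn}+9\sigma$.
\item[(b)] If $\varepsilon>0$, the output satisfies \eqref{eq:main} with $\delta=\varepsilon\fro{\Xn}+9\sigma$. With $L=\log(n/\varepsilon)$, the total number of operations is
\[
\cO\Big(\frac nm\,snL^2+\Big(\frac nm\Big)^2nL^3\log n\Big).
\]
For $m=\lfloor n/20\rfloor$ this is $\cO(snL^2+nL^3\log n)$.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop}
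Assume \eqref{eq:sample}. Then $\Gamma\le n^r$. Moreover $\Gamma=1$ in each of the following cases:
\begin{enumerate}
\item[(i)] the wrap-around distances between the $\tau_k$ are at least $4/n$;
\item[(ii)] $\cH(\Xn)$ has rank $r$, the rows of its $N\times r$ matrix of right singular vectors have squared norm at most $\mu_1r/n$, and $m\le n/(6\mu_1r)$.
\end{enumerate}
\end{proposition}

\begin{remark}
Condition \eqref{eq:old} forces $\mu_0sr\le\sqrt{n/C}$. For large $C$ it therefore implies \eqref{eq:sample} with the default $m$. If $\sigma=0$, the whole matrix converges linearly for every configuration of sources:
\[
\fro{\bm X^t-\Xn}\le\Gamma^2n^{3-t}\fro{\Xn}\le n^{2r+3-t}\fro{\Xn}.
\]
Relative accuracy $\varepsilon$ on all columns has the cost in Theorem~\ref{thm}(b) with $L=\log(n\Gamma/\varepsilon)$. This is nearly linear whenever $\log\Gamma$ is polylogarithmic in $n$. For large clusters of sources, we claim nearly linear time only for the interior columns.
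\end{remark}

\begin{remark}
The sample size and the number of outliers are optimal in $s$ and $r$ up to logarithms. With known locations there are still $sr$ linear unknowns, so $n\ge sr$ is necessary. Next let the $\bm b_j$ be drawn from the rows of the $s\times s$ DFT matrix, so that $\mu_0=1$. Group the indices $j$ by the pair $(\bm b_j,\ j\bmod r)$. Some pair $(\bm h,j_0)$ occurs at most $n/(sr)$ times. The matrix with $\bm x_j=\bm h$ for $j\equiv j_0 \pmod r$, and $\bm x_j=\bm0$ otherwise, has $r$ sources. Its measurements vanish outside that group, so $n/(sr)$ outliers make it indistinguishable from $\bm0$.
\end{remark}

\begin{remark}
Without separation, no method is stable on the boundary. Let $s\ge2$, let $\bm h\perp\bm b_0$ be a unit vector, and let $P$ be the Chebyshev polynomial of degree $r-1$ for the interval $[1,n-1]$. Then $|P(0)|\ge\frac12(1+2/\sqrt n)^{r-1}$. The matrix with $\bm x_j=\bm hP(j)/P(0)$ is a limit of matrices \eqref{eq:model} whose sources merge. It has $\two{\bm x_0}=1$ and $\two{\cA(\bm X)}\le2n(1+2/\sqrt n)^{1-r}$. Hence the noise amplification is superpolynomial when $r/(\sqrt n\log n)\to\infty$.
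\end{remark}

\section{Proof of Main Result}\label{sec:proof}

We assume \eqref{eq:sample} throughout, with $C_0$ large. Since $\mu_0\ge1$, the number $n$ then exceeds any prescribed absolute constant, and $\|\cA\|\le\sqrt{\mu_0s}\le\sqrt n$. We state six lemmas, deduce the theorem from them, and prove them afterwards. Only the first lemma is probabilistic.

\begin{lemma}\label{lem:rip}
With probability at least $1-\exp(-\log^4n)$,
\begin{equation}\label{eq:rip}
\big|\two{\cA(\bm V)}^2-\fro{\bm V}^2\big|\le\tfrac18\fro{\bm V}^2\quad\text{for all $3K$-sparse }\bm V .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:inner}
Assume \eqref{eq:rip}. For all $\bm V\in\C^{s\times n}$, all $\bm e'\in\C^n$, and all $\bm o'$ with at most $q$ nonzero entries,
\[
\fro{\cB(\cA(\bm V)+\bm e'+\bm o')-\bm V}\le n^{-8}\fro{\bm V}+8\sqrt n\tail(\bm V)+7\two{\bm e'} .
\]
\end{lemma}

\begin{lemma}\label{lem:window}
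\emph{(a)} If $|w|\le1+1/n$, then $|\beta(w)|\le e^{2-\Delta|w-1|}$.

\emph{(b)} There is a set $S\subset\Z_n$, depending only on $z_1,\dots,z_r$, such that $|S|\le K$ and
\[
\Big|\sum_{a=0}^{N-1}\theta_au_a\zeta^{-a\xi}\Big|\le n^{-9}\Big(\sum_{a=0}^{N-1}|\theta_au_a|^2\Big)^{1/2}\qquad\text{for all }u\in\cE,\ \xi\notin S .
\]
\end{lemma}

\begin{lemma}\label{lem:thr}
We have $\tail(\Yn)\le n^{-17/2}\fro{\Yn}$. Next suppose that $\fro{\bm Y-\Yn}\le\nu$ with $\nu>0$. Let $\widetilde{\bm Y}=\cC_\nu(\bm Y)$, and let $\overline{\bm Y}$ be within $n^{-3}\nu$ of $\cH^*\cT_{n^5\nu}\cL(\widetilde{\bm Y})$. Then
\[
\fro{\widetilde{\bm Y}\Om^{-1}}\le2\fro{\Xn},\qquad
\fro{\overline{\bm Y}-\Yn}\le n^6\nu,\qquad
\tail(\overline{\bm Y}-\Yn)\le n^{-5/2}\nu .
\]
\end{lemma}

\begin{lemma}\label{lem:ext}
If $\inn{\bm Y\Om^{-1}-\Xn}\le\nu$ with $\nu>0$, then $\fro{\mathrm{Ext}(\bm Y,\nu)-\Xn}\le n^2\Gamma^2\nu$.
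\end{lemma}

\begin{lemma}\label{lem:cost}
Let $\bm X\in\C^{s\times n}$ and $\lambda,\gamma>0$. Each of the following takes $\cO(snW+nW^2)$ operations:
\begin{enumerate}
\item[(a)] computing $\cH^*\cT_\lambda\cL(\bm X\Om)$ to accuracy $\gamma$, where $W=\cO\big(\frac n\Delta\log(n+\fro{\bm X}/\gamma)\big)$;
\item[(b)] computing $\mathrm{Ext}(\bm X\Om,\gamma)$, where $W=\cO\big(\frac n\Delta\log(n+\inn{\bm X}/\gamma)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
By \eqref{eq:par}, $K\le Cr(n/m)\log^3n$, which gives the bound on $q$. We work on the event \eqref{eq:rip}. Put $\eta=n\sigma$. Then $\Om\bm y=\cA(\Yn)+\Om\bm e+\Om\bm o$, where $\two{\Om\bm e}\le\eta$ and $\Om\bm o$ has at most $q$ nonzero entries. We prove by induction that
\begin{equation}\label{eq:ind}
\fro{\bm Y^t-\Yn}\le\nu_t .
\end{equation}
Lemmas~\ref{lem:inner} and~\ref{lem:thr} give $\fro{\bm Y^1-\Yn}\le9n^{-8}\fro{\Yn}+7\eta$. Hence
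\begin{equation}\label{eq:scale}
\fro{\Yn}\le2\fro{\bm Y^1}+14\eta,\qquad\fro{\bm Y^1}\le2\fro{\Yn}+7\eta .
\end{equation}
The first of these inequalities yields \eqref{eq:ind} for $t=1$. It also shows that $\Xn=\bm0$ if $\nu_1=0$, so we may assume that all $\nu_t$ are positive.

Suppose that \eqref{eq:ind} holds for $t$. Apply Lemma~\ref{lem:inner} to $\bm V=\Yn-\overline{\bm Y}^t$, and use Lemma~\ref{lem:thr} to bound its norm and its tail:
\[
\fro{\bm Y^{t+1}-\Yn}\le n^{-8}n^6\nu_t+8\sqrt n\,n^{-5/2}\nu_t+7\eta=9n^{-2}\nu_t+7\eta\le\nu_{t+1}.
\]
This proves \eqref{eq:ind}. By \eqref{eq:omega} and Lemma~\ref{lem:ext},
\begin{equation}\label{eq:cert}
\inn{\bm X^t-\Xn}\le2\nu_t/m\le\nu_t,\qquad\fro{\bm X^t-\Xn}\le n^2\Gamma^2\nu_t .
\end{equation}
By \eqref{eq:scale} and \eqref{eq:omega}, $\nu_t\le n^{-t}\fro{\Yn}+9\eta\le n(n^{-t}\fro{\Xn}+9\sigma)$. Part (a) follows.

If $\varepsilon>0$, the algorithm stops at some $T\le L/\log n$. If $n^{-T}\le\varepsilon$, the error bound in (b) follows from (a). Otherwise $\nu_T\le2\varepsilon\fro{\Xn}$ by the stopping rule and Lemma~\ref{lem:thr}, and the bound follows from \eqref{eq:cert}.

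It remains to count operations. The windows and $\Om$ cost $\cO(n\log^2n)$ by fast polynomial multiplication. Each call of $\cB$ costs $\cO(sn\log^2n)$ by the FFT. For $t<T$ the stopping test fails, so $\fro{\widetilde{\bm Y}^t\Om^{-1}}/\nu_t<1/\varepsilon$. For the boundary step, \eqref{eq:ind} gives
\[
\inn{\bm Y^T\Om^{-1}}\le\fro{\bm Y^T}\le\fro{\bm Y^1}+\nu_1+\nu_T\le4n^T\nu_T\le4e^L\nu_T .
\]
Thus every use of Lemma~\ref{lem:cost} has $W=\cO(nL/\Delta)=\cO((n/m)L\log n)$. There are $T\le L/\log n$ such uses and $T$ calls of $\cB$, which gives the stated total.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rip}}

Let $\bm\phi_j=(\bm b_j\zeta^{-j\xi})_{\xi\in\Z_n}\in\C^{sn}$ and $\bm v=n^{-1/2}(\widehat{\bm V}(\xi))_{\xi\in\Z_n}$. Then
\[
\cA(\bm V)[j]=n^{-1/2}\bm\phi_j^\tH\bm v,\quad\two{\bm v}=\fro{\bm V},\quad\|\bm\phi_j\|_\infty^2\le\mu_0,\quad\frac1n\sum_j\E[\bm\phi_j\bm\phi_j^\tH]=\bm I .
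\]
Put $p=3sK$ and $U=\mu_0p/n$. By \eqref{eq:sample}, $U\le C/(C_0\log^4n)$, and in particular $p\le n$. Let $\|\bm H\|_{(p)}$ be the supremum of $|\bm v^\tH\bm H\bm v|$ over unit vectors with at most $p$ nonzero entries. It suffices to show that $Z=\|n^{-1}\sum_j\bm\phi_j\bm\phi_j^\tH-\bm I\|_{(p)}$ is at most $1/8$.

The Rudelson--Vershynin inequality (\cite{RV}; see \cite[Lemma 12.36]{FR} for complex vectors) states the following. For $n$ fixed vectors in $\C^{d}$ with $\|\bm\phi_j\|_\infty^2\le\mu_0$, independent random signs $\epsilon_j$, and $p\le n$,
\[
\E\Big\|\sum_j\epsilon_j\bm\phi_j\bm\phi_j^\tH\Big\|_{(p)}\le C\sqrt{\mu_0p}\,\log(4p)\sqrt{\log(8d)\log(9n)}\;\Big\|\sum_j\bm\phi_j\bm\phi_j^\tH\Big\|_{(p)}^{1/2}.
\]
Here $d=sn\le n^2$. Symmetrization and Jensen's inequality give $\E Z\le C'\sqrt U\log^2n\,\sqrt{1+\E Z}$. So $\E Z\le1/16$ when $C_0$ is large.

The variable $Z$ is a supremum, which may be taken over a countable set, of sums of the independent centered variables $\pm n^{-1}(|\bm\phi_j^\tH\bm v|^2-\E|\bm\phi_j^\tH\bm v|^2)$. These are bounded by $U$, and the variance of each sum is at most $v=U$. For such a supremum, the Klein--Rio inequality \cite[Theorem 1.1]{KR} reads
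\[
\mathbb P(Z\ge\E Z+x)\le\exp\Big(-\frac{x^2}{2(v+2U\E Z)+3Ux}\Big).
\]
For $x=1/16$ the right-hand side is at most $\exp(-c/U)\le\exp(-\log^4n)$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}

We use one elementary fact twice. Let $\bm u$ have at most $k$ nonzero entries or blocks. Let $\widetilde{\bm u}$ be a best approximation of $\bm w$ of the same kind, and let $T$ be the union of their supports. Then $\two{\widetilde{\bm u}-\bm w_T}\le\two{\bm u-\bm w_T}$, so
\begin{equation}\label{eq:best}
\two{\widetilde{\bm u}-\bm u}\le2\two{(\bm w-\bm u)_T}.
\end{equation}
Also, each column of a $3K$-sparse matrix $\bm E$ has norm at most $\sqrt{3K/n}\fro{\bm E}$. By the choice of $q$,
\begin{equation}\label{eq:few}
\two{\cA(\bm E)_O}\le\sqrt{6q\mu_0sK/n}\,\fro{\bm E}\le\tfrac14\fro{\bm E}\qquad\text{whenever }|O|\le2q .
\end{equation}

Let $\bm R=\cS_K(\bm V)$ and $\bm e''=\bm e'+\cA(\bm V-\bm R)$, so that $\two{\bm e''}\le\two{\bm e'}+\sqrt n\tail(\bm V)$. In step $i$ of \eqref{eq:iht}, put $\bm E=\bm R-\bm R^i$ and $\bm a=\cA(\bm E)+\bm e''$. The residual is $\bm a+\bm o'$. After trimming it is $\bm a+\bm g$, where $\bm g$ is $\bm o'$ minus a best $q$-term approximation of $\bm a+\bm o'$. By \eqref{eq:best} and \eqref{eq:few}, $\bm g$ is supported on a set $O$ with $|O|\le2q$, and
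\[
\two{\bm g}\le2\two{\bm a_O}\le\tfrac12\fro{\bm E}+2\two{\bm e''}.
\]
Let $\cP$ be the orthogonal projection onto the at most $3K$ frequencies of $\bm R$, $\bm R^i$ and $\bm R^{i+1}$. By \eqref{eq:best}, \eqref{eq:rip} and the adjoint form of \eqref{eq:few},
\begin{align*}
\fro{\bm R^{i+1}-\bm R}
&\le2\fro{\cP(\cA^*\cA(\bm E)-\bm E)+\cP\cA^*(\bm e'')+\cP\cA^*(\bm g)}\\
&\le2\Big(\tfrac18\fro{\bm E}+\sqrt{9/8}\,\two{\bm e''}+\tfrac14\two{\bm g}\Big)
\le\tfrac12\fro{\bm E}+\tfrac72\two{\bm e''}.
\end{align*}
Hence $\fro{\bm R^J-\bm R}\le n^{-8}\fro{\bm V}+7\two{\bm e''}$. Adding $\fro{\bm R-\bm V}=\tail(\bm V)$ gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:window}}

(a) Factor $l$ of $\beta(w)$ has modulus at most $(1+1/n)^{n_l}\min\{1,2/(n_l|w-1|)\}$, and $\sum_ln_l\le n$. The minimum is at most $1/3$ when $l\le\Delta|w-1|$. Since $|w-1|\le3$, there are $\lfloor\Delta|w-1|\rfloor$ such factors. This proves (a).

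(b) Put $h=48(\log n)/\Delta$, so that $48/n\le h\le1$. Let
\[
S=\Big\{\xi\in\Z_n:\ \sum_{k=1}^r\frac1{|z_k-\zeta^\xi|}>\frac1h\Big\},
\]
with $1/0=\infty$. For each $k$, at most two grid points lie at angular distance less than $2\pi/n$ from $z_k$. The sum of $1/|z_k-\zeta^\xi|$ over the other grid points is at most $2\sum_{1\le i\le n/2}n/(4i)\le n\log n$. Markov's inequality gives $|S|\le2r+hrn\log n\le K$.

Fix $\xi\notin S$. Replacing $z_k$ by $z_k\zeta^{-\xi}$, we may assume that $\xi=0$ and
\begin{equation}\label{eq:good}
\sum_k|1-z_k|^{-1}\le1/h .
\end{equation}
We will construct a polynomial $\psi$ of degree less than $D+r$ with
\begin{equation}\label{eq:psi}
z_k^{2D}\psi(z_k)=\theta(z_k)\quad(1\le k\le r),\qquad\two\psi\le n^{-9}.
\end{equation}
This suffices. The first property gives $\sum_a\theta_au_a=\sum_a\psi_au_{2D+a}$ for all $u\in\cE$. Since $5D+r\le N$, we have $\theta_{2D+a}=1$ for every $a$ in the last sum. The Cauchy--Schwarz inequality then gives (b).

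By \eqref{eq:good}, all $z_k$ lie on the arc $\{|z|=1,\ |z-1|\ge h\}$. Let $\Lambda$ be the positively oriented boundary of the $1/n$-neighborhood of this arc. It is a simple closed curve of length at most $6\pi$, and it does not enclose $0$. Every $w\in\Lambda$ satisfies
\[
\big||w|-1\big|\le1/n,\qquad|w-z_k|\ge1/n,\qquad|w-1|\ge h/2 .
\]
Write $\theta(z)=z^{2D}\beta(z)g(z)$ with $g(z)=z^{-2D}\beta(z)(1+\dots+z^{N-2D-1})$. Define
\[
p(z)=\prod_{k=1}^r\frac{z-z_k}{1-z_k},\qquad
F_w(z)=\beta(z)\Big(1-\frac{p(z)}{p(w)}\Big),\qquad
\psi(z)=\frac1{2\pi\imath}\oint_\Lambda g(w)\frac{F_w(z)}{w-z}\,dw .
\]
Since $F_w(w)=0$, $\psi$ is a polynomial of degree less than $D+r$. Cauchy's formula gives $\psi(z_k)=\beta(z_k)g(z_k)$, which is the first part of \eqref{eq:psi}.

To bound $\psi$, fix $w\in\Lambda$ and put $t_k=|w-1|/|1-z_k|$. If $t_k\le1/2$, factor $k$ of $p(w)$ has modulus at least $1-t_k\ge e^{-2t_k}$. Otherwise its modulus is at least $1/(2n)\ge(2n)^{-2t_k}$. By \eqref{eq:good},
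\[
|p(w)|\ge\exp\big(-2\log(2n)|w-1|/h\big)\ge e^{-\Delta|w-1|/2}.
\]
On the unit circle, $|\beta(z)|\le1$ and
\[
|p(z)|\le\prod_k\Big(1+\frac{|z-1|}{|1-z_k|}\Big)\le e^{|z-1|/h}\le e^{\Delta|z-1|},
\]
so $|\beta(z)p(z)|\le e^2$ by (a). Parseval's identity now gives $\two{F_w}\le9e^{\Delta|w-1|/2}$.

Coefficient $j$ of $F_w(z)/(z-w)$ equals $\sum_{i>j}(F_w)_iw^{i-j-1}$, which has modulus at most $e\sqrt n\two{F_w}$. So this quotient has norm at most $en\two{F_w}$. Finally, $|g(w)|\le Cne^{-\Delta|w-1|}$ by (a). Therefore
\[
\two\psi\le C'n^2\max_{w\in\Lambda}e^{-\Delta|w-1|/2}\le C'n^2e^{-\Delta h/4}=C'n^{-10}\le n^{-9}.
\]
This proves \eqref{eq:psi}. \qed

\subsection{Proof of Lemma~\ref{lem:thr}}

Let $\Zn=\cL(\Yn)$, with blocks $\theta_a\theta_b\bm x^\natural_{a+b}$. Each row of $\Zn$ has the form $(\theta_bu_b)_b$ with $u\in\cE$. The same holds for each of the $s$ coordinate sequences of a column. Let $\cP_{S^c}$ delete the frequencies in the set $S$ of Lemma~\ref{lem:window}. We claim that
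\begin{equation}\label{eq:leak}
\fro{\cP_{S^c}\cH^*(\bm E)}\le n^{-17/2}\fro{\bm E}
\end{equation}
if the columns of $\bm E$ are combinations of columns of $\Zn$, or if its rows are combinations of rows of $\Zn$. Indeed, the Fourier coefficient of $\cH^*(\bm E)$ at $\xi$ is $\sum_{a,b}\bm E_{ab}\zeta^{-a\xi}\zeta^{-b\xi}$, where $\bm E_{ab}\in\C^s$ are the blocks. For $\xi\notin S$, apply Lemma~\ref{lem:window}(b) to the sum over $a$ in the first case and over $b$ in the second. Apply Cauchy--Schwarz to the remaining sum. The coefficient then has norm at most $n^{-9}\sqrt n\fro{\bm E}$, and Parseval's identity gives \eqref{eq:leak}. Taking $\bm E=\Zn$ and using \eqref{eq:lift} proves the bound on $\tail(\Yn)$.

A column of $\bm Y$ that survives $\cC_\nu$ has norm greater than $2\nu$ and is within $\nu$ of the corresponding column of $\Yn$. Its norm is therefore at most twice the norm of that column. This gives $\fro{\widetilde{\bm Y}\Om^{-1}}\le2\fro{\Xn}$. Also $\fro{\widetilde{\bm Y}-\Yn}\le\nu+2\sqrt n\nu\le n\nu$.

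Put $\lambda=n^5\nu$, $\bm M=\cL(\widetilde{\bm Y})$ and $\bm N=\bm M-\Zn$, so that $\fro{\bm N}\le n\nu$. Let $\bm E=\cT_\lambda(\bm M)-\Zn$. The matrix $\bm M-\cT_\lambda(\bm M)$ has $N$ singular values, each at most $\lambda/2$. Hence
\[
\fro{\bm E}\le n\nu+\sqrt N\lambda/2\le\tfrac12n^{11/2}\nu .
\]
Since $\overline{\bm Y}-\Yn$ is within $n^{-3}\nu$ of $\cH^*(\bm E)$, we get $\fro{\overline{\bm Y}-\Yn}\le n^6\nu$.

Let $\bm P_U$ and $\bm P_V$ be the orthogonal projectors onto the ranges of $\Zn$ and $(\Zn)^\tH$. Split
\[
\bm E=\bm P_U\bm E+(\bm I-\bm P_U)\bm E\bm P_V+\bm E_\perp .
\]
The first two terms satisfy \eqref{eq:leak}. We have $(\bm I-\bm P_U)\Zn=\bm0$ and $\Zn(\bm I-\bm P_V)=\bm0$, so the second formula for $\cT_\lambda$ gives
\[
\bm E_\perp=(\bm I-\bm P_U)\,\bm N\,\big[(\bm M^\tH\bm M+\lambda^2\bm I)^{-1}\bm M^\tH\big]\,\bm N\,(\bm I-\bm P_V).
\]
The bracket has operator norm at most $1/(2\lambda)$. Thus $\fro{\bm E_\perp}\le\frac12n^{-3}\nu$, whatever the singular values of $\Zn$ are. Since $|S|\le K$,
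\[
\tail(\overline{\bm Y}-\Yn)\le\fro{\cP_{S^c}(\overline{\bm Y}-\Yn)}\le2n^{-17/2}\fro{\bm E}+\sqrt n\fro{\bm E_\perp}+n^{-3}\nu\le n^{-5/2}\nu .
\]
This is the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:ext}}

Let $\bm M^\natural$ and $\bm f^\natural$ be formed from $\Xn$ in the same way as $\bm M$ and $\bm f$. Including the permitted change of $\bm M$, we have $\fro{\bm M-\bm M^\natural}\le2\sqrt n\nu$ and $\two{\bm f-\bm f^\natural}\le\nu$.

Let $I=\{2D,\dots,2D+N-3m-1\}$. Then $\theta'=1$ on $I$, and every $j\in[0,m)$ is within $2m$ of $m+I$. By \eqref{eq:Gamma} and the Riesz representation theorem, there is a vector $\bm c^\star$ supported on $I$ such that $\two{\bm c^\star}\le\Gamma$ and $u_0=\sum_b\bm c^\star[b]u_{m+b}$ for all $u\in\cE$. Shift invariance gives $\bm M^\natural\bm c^\star=\bm f^\natural$. So the objective in \eqref{eq:ext} is at most $16n\nu^2\Gamma^2$ at $\bm c^\star$. The minimizer therefore satisfies $\two{\bm c}\le4\sqrt n\Gamma$ and
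\[
\two{\bm M^\natural\bm c-\bm f^\natural}\le4\sqrt n\nu\Gamma+8n\nu\Gamma+\nu\le13n\nu\Gamma .
\]
Each coordinate of the sequence $\bm\rho_j=\bm x^\natural_j-\sum_b\theta'_b\bm c[b]\bm x^\natural_{j+m+b}$ belongs to $\cE$. Block $a$ of $\bm f^\natural-\bm M^\natural\bm c$ is $\theta'_a\bm\rho_{m+a}$. Applying \eqref{eq:Gamma} on $m+I$ gives $\two{\bm\rho_j}\le13n\nu\Gamma^2$ for $0\le j<m$. For these $j$,
\[
\two{\bm x_j-\bm x^\natural_j}\le\two{\bm\rho_j}+\nu\two{\bm c}\le17n\nu\Gamma^2 .
\]
Reversing the columns replaces $z_k$ by $\overline{z_k}$ and leaves $\Gamma$ unchanged, so the last $m$ columns obey the same bound. The total error is at most $\nu+17\sqrt{2m}\,n\nu\Gamma^2\le n^2\Gamma^2\nu$. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

\emph{Fourier coordinates.} Pad $\theta$ with zeros to length $n$ and put $\bm\Theta=\diag(\theta_a)$. Let $\bm F=(n^{-1/2}\zeta^{-\xi a})_{\xi,a}$, which is symmetric and unitary. After a permutation of rows and padding with zeros, $\cL(\bm X\Om)$ becomes the stack of the $s$ matrices
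\[
\bm M_\ell=\bm\Theta\,\big(\bm x_{(a+b)\bmod n}[\ell]\big)_{0\le a,b<n}\,\bm\Theta .
\]
No index wraps around, because $\theta_a\theta_b\ne0$ forces $a+b\le n-1$. Let $\bm D_\ell$ be the diagonal matrix with entries $\widehat{\bm X}(\xi)[\ell]$. The middle factor above equals $\bm F^\tH\bm D_\ell\bm F^\tH$, so
\[
\bm F\bm M_\ell\bm F=\bm Q\bm D_\ell\bm Q^\tT,\qquad\bm Q=\bm F\bm\Theta\bm F^\tH,\qquad\bm Q[\xi,\xi']=n^{-1}\theta(\zeta^{\xi'-\xi}).
\]
Let $\bm M'$ be the stack of the matrices $\bm Q\bm D_\ell\bm Q^\tT$. The map $\cT_\lambda$ commutes with zero padding and with unitary multiplication on either side. Moreover, $\sum_{a,b}\bm E[a,b]\zeta^{-(a+b)\xi}=n(\bm F\bm E\bm F)[\xi,\xi]$ for every $n\times n$ matrix $\bm E$. Hence the Fourier coefficients of the matrix sought in (a) are $n$ times the diagonal entries of the $s$ square blocks of $\cT_\lambda(\bm M')$.

\emph{Truncation.} Let $\bm Q_W$ keep the entries of $\bm Q$ whose indices are within cyclic distance $W$. On the unit circle $|\theta|\le n|\beta|$, and $|\zeta^i-1|\ge4|i|/n$ for $|i|\le n/2$. Lemma~\ref{lem:window}(a) therefore gives
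\[
\|\bm Q-\bm Q_W\|\le\epsilon_W:=ne^{2-4\Delta W/n}.
\]
Choose $W$, of the size stated in (a), so that $\epsilon_W\le1$ and $9n\epsilon_W\fro{\bm X}\le\gamma$. Let $\bm M'_W$ be the stack of the matrices $\bm Q_W\bm D_\ell\bm Q_W^\tT$. Since $\|\bm Q\|\le1$ and $\sum_\ell\fro{\bm D_\ell}^2=n\fro{\bm X}^2$,
\begin{equation}\label{eq:band}
\fro{\bm M'-\bm M'_W}\le3\epsilon_W\sqrt n\fro{\bm X}\le\gamma/(3\sqrt n).
\end{equation}
The matrix $\bm M(\bm M^\tH\bm M+\lambda^2\bm I)^{-1}$ is the upper right block of
\[
\left(\begin{bmatrix}\bm0&\bm M\\\bm M^\tH&\bm0\end{bmatrix}-\imath\lambda\bm I\right)^{-1}.
\]
By the resolvent identity, $\cT_\lambda$ is Lipschitz in Frobenius norm with constant $1+\sqrt2<3$. So, by Parseval's identity, using $\bm M'_W$ in place of $\bm M'$ changes the result by at most $\gamma$.

\emph{Banded arithmetic.} The Gram matrix of $\bm M'_W$ is $\bm G=\overline{\bm Q_W}\,\bm H\,\bm Q_W^\tT$, where the bar denotes complex conjugation and
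\[
\bm H[\xi,\xi']=(\bm Q_W^\tH\bm Q_W)[\xi,\xi']\;\widehat{\bm X}(\xi)^\tH\widehat{\bm X}(\xi').
\]
It has cyclic bandwidth $4W$ and costs $\cO(snW+nW^2)$ operations. Let $\bm R=(\bm G+\lambda^2\bm I)^{-1}$. Block $\ell$ of $\cT_\lambda(\bm M'_W)$ is $\bm Q_W\bm D_\ell\bm P$ with $\bm P=\bm Q_W^\tT(\bm I-\lambda^2\bm R)$. Its diagonal involves only entries of $\bm P$ within cyclic distance $W$, hence only entries of $\bm R$ within cyclic distance $2W$. Given the latter, all $s$ diagonals cost $\cO(nW^2+snW)$.

To find these entries of $\bm R$, order the indices as $0,n-1,1,n-2,\dots$. Cyclic neighbors are then at most two places apart. So $\bm G+\lambda^2\bm I$ is positive definite and block tridiagonal, with blocks of size $8W$ except possibly the last. Call its diagonal blocks $\bm A_i$ and its superdiagonal blocks $\bm C_i$. Block elimination gives the positive definite Schur complements
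\[
\bm S_0=\bm A_0,\qquad\bm S_{i+1}=\bm A_{i+1}-\bm C_i^\tH\bm S_i^{-1}\bm C_i .
\]
The last diagonal block of $\bm R$ is the inverse of the last $\bm S_i$. Going backwards,
\[
\bm R_{i,i+1}=-\bm S_i^{-1}\bm C_i\bm R_{i+1,i+1},\qquad
\bm R_{i,i}=\bm S_i^{-1}-\bm R_{i,i+1}\bm C_i^\tH\bm S_i^{-1}.
\]
These blocks and their adjoints contain all the required entries, and they cost $\cO(nW^2)$. The FFTs cost $\cO(sn\log n)=\cO(snW)$. This proves (a).

For (b), apply the same construction to the window $\theta'$ and the sequence $(\bm x_{2m+j})_{0\le j<n-4m}$, padded with zeros. By \eqref{eq:band}, the truncation changes the matrix in \eqref{eq:ext} by at most $\gamma$, which is permitted. In Fourier coordinates the normal equations have the matrix $\bm G+\gamma^2\bm I$, and their right-hand side costs $\cO(snW)$. Block elimination solves them in $\cO(nW^2)$ operations. The predicted columns are then given by $s$ convolutions. \qed

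\subsection{Proof of Proposition~\ref{prop}}

For the general bound, by shifting and reflecting we may assume that the last $r$ points of $I$ are $0,\dots,r-1$ and that $r\le j<2m+r$. Newton's formula shows that, at the points $z_1,\dots,z_r$,
\[
z^j=\sum_{l=0}^{r-1}\alpha_l\prod_{k=1}^l(z-z_k).
\]
Here $\alpha_l$ is the complete homogeneous symmetric polynomial of degree $j-l$ in $z_1,\dots,z_{l+1}$, so $|\alpha_l|\le\binom jl\le j^l$. The moduli of the coefficients of the $l$-th product sum to at most $2^l$. Hence, for $u\in\cE$,
\[
|u_j|\le\sum_{l<r}(2j)^l\max_{0\le i<r}|u_i|\le n^r\max_{0\le i<r}|u_i| .
\]

In case (i), write $u_j=\sum_kc_kz_k^j$. If the locations have wrap-around separation at least $d$, then $\sum_{i\in I}|u_i|^2\ge(|I|-1-1/d)\sum_k|c_k|^2$ \cite{Moitra}. Here $|I|-1-n/4\ge n/10-1\ge r$, and $|u_j|^2\le r\sum_k|c_k|^2$. So $\Gamma=1$.

In case (ii), the rows of $\cH(\Xn)$ span the restriction of $\cE$ to $N$ consecutive points. The hypothesis thus says that $|u_i|^2\le(\mu_1r/n)\sum_{a\in I'}|u_a|^2$ for every set $I'$ of $N$ consecutive integers and every $i\in I'$. Choose $I'$ to contain both $I$ and $j$. The $3m$ points of $I'\setminus I$ carry at most half of the sum over $I'$. Therefore $|u_j|^2\le(2\mu_1r/n)\sum_{i\in I}|u_i|^2\le\sum_{i\in I}|u_i|^2$. \qed

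\section{Conclusion}\label{sec:conc}

Tapering the vectorized Hankel lift gives a linearly convergent method for blind super-resolution whose cost is nearly linear in the size of the input. Its sample size and its tolerance to outliers are both optimal up to logarithms. The result is theoretical: we have run no experiments, the constants are not optimized, and rounding errors are not analyzed. It remains open how far the factor $\log^7n$ can be reduced at this cost, and whether the same guarantee holds for strongly damped sources.

\end{document}
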